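# A Short Convergence Proof for an Adaptive Projected-Gradient Algorithm in Stochastic Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, and Chen proved an $\mathcal O(\varepsilon^{-2})$ complexity bound for a function-value-free projected multi-gradient method applied to sample-average approximations (SAA). We give a simpler proof based on one potential: the shifted optimality gap of the *average* objective, divided by the regularization parameter. This potential is nonincreasing from the first iteration, so the proof needs neither perturbation terms nor a division of the run into phases. It gives their bound with a constant that is no larger, together with Pareto stationarity of accumulation points. It also shows that their summability assumption on the Tikhonov parameters is unnecessary.

**Keywords.** multi-objective optimization; sample-average approximation; Pareto stationarity; adaptive regularization; potential function.

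## 1 Introduction

Several expected losses rarely have a common minimizer, and usually they can only be estimated from data. A natural goal is then a Pareto stationary point of the sampled problem. Given a nonempty closed convex set $\mathcal X\subseteq\mathbb R^n$, consider

$$
\min_{\mathbf z\in\mathcal X}\ \big(F_1(\mathbf z),\dots,F_m(\mathbf z)\big)^\top,\qquad F_i(\mathbf z):=\mathbb E[f_i(\mathbf z,\boldsymbol\xi)]. \tag{1}
$$

Independent copies $\xi_1,\xi_2,\dots$ of $\boldsymbol\xi$ define the SAA problem

$$
\min_{\mathbf z\in\mathcal X}\ \big(F_1^N(\mathbf z),\dots,F_m^N(\mathbf z)\big)^\top,\qquad F_i^N(\mathbf z):=\frac1N\sum_{j=1}^N f_i(\mathbf z,\xi_j). \tag{2}
$$

We adopt the hypotheses of Li, Wang, and Chen [1].

**Assumption 1.** For $i=1,\dots,m$:

1. The function $f_i$ is measurable in $\xi$. For almost every $\xi$, it is continuously differentiable in $\mathbf z$ on an open set containing $\mathcal X$. Its gradient has an integrable Lipschitz constant $L_i(\xi)$ on $\mathcal X$.
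2. On each compact subset of $\mathcal X$, both $|f_i|$ and $\|\nabla f_i\|$ are dominated by integrable functions of $\xi$.
3. Almost surely, every $F_i^N$ is bounded below and has bounded sublevel sets on $\mathcal X$.

In particular, $\nabla F_i^N$ is almost surely Lipschitz on $\mathcal X$ with constant $L_i^N:=\frac1N\sum_{j=1}^N L_i(\xi_j)$.

The algorithm of [1] starts from the multi-objective steepest descent step [2] and adds a Tikhonov penalty on the weights of the objectives, a device also used in [3]. Its regularization parameter follows the rule $\sigma_{k+1}=\sigma_k(1+\|\mathbf p_k\|^2)$ of Gratton, Jerad, and Toint [4, 5], where $\mathbf p_k$ is the step. This rule is a close relative of WNGrad [6]. The main result of [1], Theorem 9, gives an $\mathcal O(\varepsilon^{-2})$ iteration bound. Theorem 10 there adds that accumulation points exist and are Pareto stationary.

The central difficulty is to bound $\sigma_k$. The proof in [1] forms a weighted objective from an accumulation point of the multipliers and derives a descent inequality with a Tikhonov error, which is assumed summable. It then distinguishes whether $\sigma_k$ ever reaches twice the Lipschitz constant, and analyzes the iterations after that time separately. The proofs in [4, 6] also split the run at such a threshold. De Santis, Eichfelder, and Porcelli [7] analyze a different, unconstrained, AdaGrad-type multi-objective method by means of logarithmic estimates.

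This paper makes the following contributions.

- We use the average of the objectives. The Tikhonov penalty is exactly zero at the uniform weights, so the descent inequality has no error term. The limiting multiplier and the summability assumption both disappear.
- We replace the threshold argument by one telescoping inequality, valid at every iteration. It bounds both the regularization parameters and the iterates.
- As a supplement, we bound the complexity constant in terms of the initial data alone.

The ingredients have precedents. A penalty that vanishes at a center is standard in Nesterov's smoothing [8], and the average loss serves as a merit function in [9]. Dividing a recursion by a product $\prod_j(1+a_j)$ is the device of Robbins and Siegmund [10]. Division by the stepsize accumulator appears in the AdaGrad analysis of [11], which still uses a threshold index. What we add is the observation that, for this algorithm, the average objective and a shift by the Lipschitz constant make the resulting quotient monotone. The elementary Lemmas 1 and 2 follow arguments in [1] and are proved here in full.

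Sections 2 and 3 define the residual and the algorithm. Section 4 contains the new proof. Section 5 passes to the population problem, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notations

The norm is Euclidean, and $\Delta_m:=\{\lambda\in\mathbb R^m:\lambda\ge0,\ \mathbf 1^\top\lambda=1\}$. The normal cone at $\mathbf z\in\mathcal X$ is

$$
\mathcal N_{\mathcal X}(\mathbf z):=\{v:\langle v,\mathbf y-\mathbf z\rangle\le0\ \text{ for all }\mathbf y\in\mathcal X\}.
$$

The matrices $G^N$ and $G$ have columns $\nabla F_i^N$ and $\nabla F_i=\mathbb E[\nabla f_i(\cdot,\boldsymbol\xi)]$, respectively.

In Sections 3 and 4, we fix $N$ and a sample for which the almost sure properties above hold. We put $L:=\max_i L_i^N$.

### 2.2 Pareto-stationarity residual

A point $\mathbf z\in\mathcal X$ is *Pareto stationary* for (2) if $0\in G^N(\mathbf z)\Delta_m+\mathcal N_{\mathcal X}(\mathbf z)$. For (1), replace $G^N$ by $G$. The SAA residual is

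$$
\Theta^N_{\mathcal X}(\mathbf z):=\operatorname{dist}\big(0,\ G^N(\mathbf z)\Delta_m+\mathcal N_{\mathcal X}(\mathbf z)\big).
$$

**Lemma 1.** *Suppose that $\mathbf z_j\to\bar{\mathbf z}$ in $\mathcal X$, that $H_j\to H$ in $\mathbb R^{n\times m}$, and that $\operatorname{dist}(0,H_j\Delta_m+\mathcal N_{\mathcal X}(\mathbf z_j))\to0$. Then $0\in H\Delta_m+\mathcal N_{\mathcal X}(\bar{\mathbf z})$.*

*Proof.* Pick $\lambda_j\in\Delta_m$ and $v_j\in\mathcal N_{\mathcal X}(\mathbf z_j)$ with $H_j\lambda_j+v_j\to0$. Along a subsequence, $\lambda_j\to\lambda\in\Delta_m$, and hence $v_j\to-H\lambda$. For each $\mathbf y\in\mathcal X$, pass to the limit in $\langle v_j,\mathbf y-\mathbf z_j\rangle\le0$. This gives $-H\lambda\in\mathcal N_{\mathcal X}(\bar{\mathbf z})$. ∎

## 3 The Algorithm

Given $\mathbf z_k\in\mathcal X$ and $\sigma_k,\rho_k>0$, write $G_k:=G^N(\mathbf z_k)$ and

$$
\ell_k(\mathbf p,\lambda):=\frac{\sigma_k}{2}\|\mathbf p\|^2+\langle G_k\lambda,\mathbf p\rangle-\frac{\rho_k}{2\sigma_k}\Big(\|\lambda\|^2-\frac1m\Big),
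\qquad
\Psi_k(\mathbf p):=\max_{\lambda\in\Delta_m}\ell_k(\mathbf p,\lambda).
$$

The function $\Psi_k$ is finite and strongly convex, so it has a unique minimizer on $\mathcal X-\mathbf z_k$. The inner maximizer $\Lambda_k(\mathbf p)$ is the projection of $(\sigma_k/\rho_k)G_k^\top\mathbf p$ onto $\Delta_m$, and is therefore continuous in $\mathbf p$.

**Algorithm 1** (SAA-RMGDA [1]). Choose $\mathbf z_0\in\mathcal X$, $\sigma_0>0$, and positive numbers $\rho_k$. For $k=0,1,\dots$, set

$$
\mathbf p_k:=\operatorname*{arg\,min}_{\mathbf p\in\mathcal X-\mathbf z_k}\Psi_k(\mathbf p),\qquad
\mathbf z_{k+1}:=\mathbf z_k+\mathbf p_k,\qquad
\sigma_{k+1}:=\sigma_k\big(1+\|\mathbf p_k\|^2\big).
$$

Unlike [1], we do not require $\sum_k\rho_k<\infty$. The first-order optimality condition of the subproblem bounds the residual by the step.

**Lemma 2.** *For all $k\ge0$, we have $\Theta^N_{\mathcal X}(\mathbf z_{k+1})\le(\sigma_k+L)\|\mathbf p_k\|$.*

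*Proof.* Let $\mathbf y\in\mathcal X$, $\mathbf q:=\mathbf y-\mathbf z_{k+1}$, and $t\in(0,1]$. Put $\mu_t:=\Lambda_k(\mathbf p_k+t\mathbf q)$. Since $\mathbf p_k+t\mathbf q$ is feasible,

$$
\ell_k(\mathbf p_k+t\mathbf q,\mu_t)=\Psi_k(\mathbf p_k+t\mathbf q)\ge\Psi_k(\mathbf p_k)\ge\ell_k(\mathbf p_k,\mu_t).
$$

Subtract the last term from the first, divide by $t$, and let $t\downarrow0$. With $\lambda_k:=\Lambda_k(\mathbf p_k)$, this gives $\langle G_k\lambda_k+\sigma_k\mathbf p_k,\mathbf q\rangle\ge0$. Thus $-G_k\lambda_k-\sigma_k\mathbf p_k\in\mathcal N_{\mathcal X}(\mathbf z_{k+1})$, and

$$
\Theta^N_{\mathcal X}(\mathbf z_{k+1})\le\|(G_{k+1}-G_k)\lambda_k-\sigma_k\mathbf p_k\|\le(L+\sigma_k)\|\mathbf p_k\|. \qquad∎
$$

## 4 Convergence Analysis

Let $\Phi:=\frac1m\sum_{i=1}^m F_i^N$. Its gradient is $L$-Lipschitz on $\mathcal X$, so integration along a segment gives

$$
\Phi(\mathbf y)\le\Phi(\mathbf z)+\langle\nabla\Phi(\mathbf z),\mathbf y-\mathbf z\rangle+\frac L2\|\mathbf y-\mathbf z\|^2,\qquad\mathbf y,\mathbf z\in\mathcal X. \tag{3}
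$$

Define

$$
a_k:=\|\mathbf p_k\|^2,\qquad h_k:=2\Big(\Phi(\mathbf z_k)-\inf_{\mathcal X}\Phi\Big)\ge0,\qquad V_k:=\frac{h_k+L}{\sigma_k}\ge0 .
$$

**Lemma 3.** *For all $k\ge0$,*

$$
V_{k+1}\le V_k-\frac{a_k}{1+a_k}.
$$

*Proof.* On $\Delta_m$ we have $\|\lambda\|^2\ge1/m$, with equality at $\lambda=\mathbf 1/m$. Hence

$$
\langle\nabla\Phi(\mathbf z_k),\mathbf p_k\rangle+\frac{\sigma_k}{2}a_k=\ell_k(\mathbf p_k,\mathbf 1/m)\le\Psi_k(\mathbf p_k)\le\Psi_k(0)=0. \tag{4}
$$

By (3) and (4),

$$
h_{k+1}+L\ \le\ h_k+(1+a_k)L-\sigma_ka_k\ \le\ (1+a_k)(h_k+L)-\sigma_ka_k. \tag{5}
$$

Divide by $\sigma_{k+1}=(1+a_k)\sigma_k$. ∎

The next theorem contains [1, Lemma 8 and Theorem 9].

**Theorem 4.** *For any positive sequence $\{\rho_k\}$, the number $\Sigma:=\sup_k\sigma_k$ is finite, and*

$$
\sum_{k=0}^\infty\Theta^N_{\mathcal X}(\mathbf z_{k+1})^2\le\Big(1+\frac L{\sigma_0}\Big)^2\,\Sigma\,(\Sigma-\sigma_0). \tag{6}
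$$

*In particular, for every upper bound $\Sigma^N$ of $\{\sigma_k\}$ and every $K\ge0$,*

$$
\min_{0\le t\le K}\Theta^N_{\mathcal X}(\mathbf z_{t+1})\le C^N\,\Sigma^N\sqrt{\frac{\Sigma^N-\sigma_0}{\sigma_0(K+1)}}, \tag{7}
$$

*where $C^N:=1+\sigma_0^{-1}\big(\sum_i(L_i^N)^2\big)^{1/2}$. Thus a residual of at most $\varepsilon$ is reached within $\mathcal O(\varepsilon^{-2})$ iterations.*

*Proof.* Lemma 3 gives $\sum_k a_k/(1+a_k)\le V_0$. Hence $a_k\to0$, and so $\sum_k a_k<\infty$ by comparison. Therefore $\sigma_k=\sigma_0\prod_{j<k}(1+a_j)\le\sigma_0\exp(\sum_j a_j)$ is bounded.

By Lemma 2 and the identity $\sigma_ka_k=\sigma_{k+1}-\sigma_k$,

$$
\Theta^N_{\mathcal X}(\mathbf z_{k+1})^2\le\Big(1+\frac L{\sigma_0}\Big)^2\sigma_k^2a_k\le\Big(1+\frac L{\sigma_0}\Big)^2\Sigma\,(\sigma_{k+1}-\sigma_k).
$$

Summation proves (6). The smallest of the first $K+1$ terms is at most their mean. Since $1+L/\sigma_0\le C^N$ and $\Sigma\le\Sigma^N\le(\Sigma^N)^2/\sigma_0$, inequality (7) follows. ∎

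The same potential gives [1, Theorem 10].

**Theorem 5.** *The sequence $\{\mathbf z_k\}$ is bounded, and each of its accumulation points is Pareto stationary for (2).*

*Proof.* We have $h_k\le\sigma_kV_k\le\Sigma V_0$, so $\Phi(\mathbf z_k)$ is bounded above. Every $F_i^N$ is bounded below, so $F_1^N(\mathbf z_k)$ is bounded above too. The iterates therefore lie in a bounded sublevel set of $F_1^N$. By (6), $\Theta^N_{\mathcal X}(\mathbf z_k)\to0$. Apply Lemma 1 along any convergent subsequence, with $H_k=G_k$. ∎

This completes the proof of the convergence results of [1].

**Remark 6.** The experiments in [1] include $\rho_k=\rho_0(k+1)^{-\beta}$ with $\beta\in\{0.5,\,0.51,\,0.75\}$, which the theory there excludes. Under Assumption 1, Theorems 4 and 5 cover these schedules, as well as constant ones. For such schedules we make no claim about descent of the individual objectives.

The following supplement is not needed above. The bound on $\sigma_k$ in [1] depends on the iterate at which the threshold is crossed. Keeping the term discarded in (5) gives a bound that depends only on the initial data.

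**Proposition 7.** *With $c:=2+4L/\sigma_0$, we have $\Sigma\le\sigma_0+h_0+cL(h_0+L)/\sigma_0$.*

*Proof.* Let $t:=\sigma_k/(\sigma_k+2L)$, so that $t\in(0,1]$ and $Lt\le\sigma_k/2$. Apply (3) at the feasible point $\mathbf z_k+t\mathbf p_k$ and use (4):

$$
0\le h_k-t(\sigma_k-Lt)a_k\le h_k-\tfrac12t\sigma_ka_k .
$$

Hence $a_k\le c\,h_k/\sigma_k$, and so $1+a_k\le c(1+h_k/\sigma_k)$. Dividing the first inequality of (5) by $\sigma_{k+1}$ now yields

$$
V_k-V_{k+1}\ge\frac{a_k}{1+a_k}\Big(1+\frac{h_k}{\sigma_k}\Big)\ge\frac{a_k}{c}.
$$

Thus $\sum_k a_k\le cV_0$. The first inequality of (5) can also be written as $h_{k+1}+\sigma_{k+1}\le h_k+\sigma_k+La_k$. Summing it gives $\sigma_k\le\sigma_0+h_0+cLV_0$ for every $k$. ∎

## 5 Consistency of SAA

For completeness, we recover the population statement [1, Theorem 13], again without summability. The argument is the usual one and does not depend on the new potential.

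**Corollary 8.** *Let $0<\varepsilon_N\to0$. For each $N$, let $\widehat{\mathbf z}_N$ be an iterate with $\Theta^N_{\mathcal X}(\widehat{\mathbf z}_N)\le\varepsilon_N$, as provided by Theorem 4. Almost surely, all accumulation points of $\{\widehat{\mathbf z}_N\}$ are Pareto stationary for (1).*

*Proof.* Fix a countable dense set $D\subseteq\mathcal X$, and let $\bar L_i:=\mathbb E[L_i(\boldsymbol\xi)]$, which is a Lipschitz constant of $\nabla F_i$. By the strong law of large numbers, almost surely $L_i^N\to\bar L_i$ for all $i$ and $G^N(\mathbf y)\to G(\mathbf y)$ for all $\mathbf y\in D$.

On this event, suppose that $\widehat{\mathbf z}_{N_j}\to\mathbf z^\star$. For every $\mathbf y\in D$, the triangle inequality gives

$$
\limsup_{j\to\infty}\big\|\nabla F_i^{N_j}(\widehat{\mathbf z}_{N_j})-\nabla F_i(\mathbf z^\star)\big\|\le2\bar L_i\|\mathbf y-\mathbf z^\star\|.
$$

By density, $G^{N_j}(\widehat{\mathbf z}_{N_j})\to G(\mathbf z^\star)$, and Lemma 1 applies. ∎

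## 6 Conclusion

The convergence theory of SAA-RMGDA follows from two inequalities: the standard residual bound of Lemma 2 and the potential decrease of Lemma 3. The latter holds whether $\sigma_k$ is above or below the Lipschitz constant, and it does not involve $\rho_k$. Its proof uses only feasibility of the step, the inequality $\Psi_k(\mathbf p_k)\le0$, and the update of $\sigma_k$. It may therefore also be useful for variants that solve the subproblem inexactly.
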